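# The limit of the Variable Metric Forward-Backward algorithm can be uncomputable for step sizes larger than one

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Variable Metric Forward-Backward algorithm of Chouzenoux, Pesquet and Repetti converges to a critical point under the Kurdyka-Łojasiewicz inequality. We show that this theorem has no effective version, even for the signal-dependent Gaussian likelihood and the Majorize-Minimize metric used by these authors. The penalty is a box constraint, the iterations are exact and unrelaxed, and the step sizes are arbitrary in $[\underline\gamma,2]$ for a prescribed $\underline\gamma\in(1,2)$. We construct one nonnegative rational observation matrix and a computable sequence of rational data vectors. The resulting objectives have the same two critical points, a saddle point and the global minimizer, and Łojasiewicz exponent $1/2$. From every initial point outside a set of prescribed small volume, the iterates reach the minimizer if and only if a fixed counter machine halts on the input encoded in the data. Hence no algorithm can approximate the limit, and the number of iterations needed to approach it has no computable bound.

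## 1 Introduction

Let $C\subset\mathbb R^N$ be a compact box with indicator function $\iota_C$, and let $F$ be smooth and possibly nonconvex. The problem of interest is

$$\text{minimize}\quad G=F+\iota_C. \tag{1}$$

With exact backward steps, no relaxation and diagonal metrics, the Variable Metric Forward-Backward (VMFB) algorithm of Chouzenoux, Pesquet and Repetti [1] reads

$$(\forall k\in\mathbb N)\qquad x_{k+1}=P_C\big(x_k-\gamma_kA(x_k)^{-1}\nabla F(x_k)\big). \tag{2}$$

Here $P_C$ is the projection onto $C$, and $A(x_k)$ is the curvature matrix of a quadratic majorant of $F$ at $x_k$. Under the Kurdyka-Łojasiewicz (KL) inequality, the iterates converge to a critical point $\hat x$ [1, Theorem 3.1]. This point is a global minimizer if $G(x_0)$ is close enough to $\min G$ [1, Corollary 3.3]. The method is applied in [1] to images corrupted by signal-dependent Gaussian noise, where $\gamma_k\equiv1.9$ gives the fastest convergence reported.

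Rates are known for methods of this type [2, 3]. For the KL exponent $1/2$, the error $\|x_k-\hat x\|$ decays geometrically, with a prefactor that depends on the run. For convex objectives, the bounds can be made explicit [4]. One may hope for an explicit bound, however large, in the nonconvex imaging problem of [1], where $F$ and $A$ are given by simple formulas.

Several obstacles are known, but they do not exclude such a bound. Gradient descent may need exponential time to pass saddle points [5]. Projected gradient descent may converge to a strict saddle point with positive probability [6]. Finding approximate critical points on a box is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ [7].

Undecidability has been established for other dynamics. These include saturated linear networks [8, 9], specially constructed analytic systems [10] and smooth gradient flows [11]. Closest to (2) are symmetric analog Hopfield networks, which decrease an energy and become Turing universal when an external oscillator is supplied [12].

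We prove that the imaging algorithm of [1] simulates a universal machine by itself, provided that its step sizes stay above a constant larger than one (Theorem 4.1). The observation matrix is specially designed but fixed, and only the observed data vary. The Lipschitz constant, the bounds on the metric and the KL constant are uniform over the family. Nevertheless, the limit cannot be computed to any accuracy better than half the dynamic range. For one of these problems, we also show that convergence to the minimizer becomes undecidable immediately above the largest level allowed by [1, Corollary 3.3].

Section 2 encodes a counter machine in a cubic polynomial. Section 3 analyzes (2) for functions having this Taylor polynomial. Section 4 realizes such functions as negative log-likelihoods and derives the undecidability results.

## 2 Proposed construction

### 2.1 Background and notation

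We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the vector of ones and $[\cdot]_+$ for the componentwise positive part. A point $x\in C$ is *critical* if $0\in\partial G(x)$. Since $A(x)$ is diagonal and positive definite, the critical points are the fixed points of (2).

The following case of [1, Theorem 3.1] will be used. Suppose that:

- $\nabla F$ is Lipschitzian on $C$, and $0<\inf\gamma_k\le\sup\gamma_k<2$;
- $\underline\nu I\preceq A(x)\preceq\overline\nu I$ on $C$ with $\underline\nu>0$, and for all $x,x'\in C$,
$$F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\tfrac12\langle x'-x,A(x)(x'-x)\rangle;\tag{3}$$
- for every $v\in\mathbb R$, there are $\kappa>0$ and $\theta\in[0,1)$ such that $\operatorname{dist}(0,\partial G(x))\ge\kappa|G(x)-v|^\theta$ whenever $G(x)$ is close enough to $v$.

Then $(G(x_k))_k$ is nonincreasing and $(x_k)_k$ converges to a critical point.

A *two-counter machine* has counters $c_1,c_2\in\mathbb N$ and finitely many states, among which are an initial state and a halting state. In a nonhalting state $S$, it reads $\varphi\in\{0,1\}^2$, where $\varphi_i=1$ if and only if $c_i>0$. It then moves to a state $\operatorname{next}(S,\varphi)$ and adds $\Delta(S,\varphi)\in\{-1,0,1\}^2$ to the counters. An empty counter is never decremented.

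By Minsky's theorem [13, Chap. 14], there is such a machine for which

$$\mathcal H=\{n\ge1:\ \text{the machine halts when started with counters }(n,0)\}$$

is undecidable. We fix this machine.

### 2.2 Encoding of a counter machine

Simulation by threshold gates, error correction, and computation at a shrinking scale are familiar ideas [8–10, 12]. We need a version that tolerates summable errors and reads $n$ as the duration of a signal.

For $n\ge1$, let $\bar y_k=1$ if $1\le k\le n$, and $\bar y_k=0$ otherwise. For an integer $m$, let $\Theta(m)=1$ if $m\ge1$, and $\Theta(m)=0$ otherwise. Consider counters $c=(c_1,c_2)$ and bits $\mu,f_1,f_2,v_S,v_{S,\varphi}$, the last ones being defined for nonhalting $S$ only. All are zero at time $0$. At time $k$, with $y=\bar y_k$, they are updated by

$$\begin{aligned}
c^+&=c+(y,0)+\sum_{S,\varphi}v_{S,\varphi}\,\Delta(S,\varphi),\qquad f_i^+=\Theta(c_i^+),\qquad \mu^+=\Theta(y),\\
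v_{S,\varphi}^+&=\Theta\big(v_S-|f_1-\varphi_1|-|f_2-\varphi_2|\big),\\
v_S^+&=\Theta\Big(\sum_{\operatorname{next}(S',\varphi)=S}v_{S',\varphi}+(\mu-y)\,1_{\{S\text{ is initial}\}}\Big).
\end{aligned}\tag{4}$$

Here $|f_i-\varphi_i|$ stands for the affine expression $f_i$ or $1-f_i$.

At time $n+2$, the counters are $(n,0)$ and the bit of the initial state turns on. From then on, (4) executes one instruction every two steps. Let $h_k$ be the bit of the halting state at time $k$. Then $h_k=0$ for $k\le n$, and $h_k=1$ for some $k$ if and only if $n\in\mathcal H$.

We represent this system by a vector $\xi\in\mathbb R^d$. Its first coordinate $\xi^{(1)}$ stands for the constant $1$, its second for $y$, and two more for the counters. Each bit is read as the difference of two further coordinates. The expressions for $c_i^+$ and the arguments of $\Theta$ in (4) then become integer linear forms in $\xi$. Let $\pi$ be the linear form that reads the halting bit.

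Define $B\in\mathbb Z^{d\times d}$ by its rows:

- the first two rows are both $\xi\mapsto\xi^{(1)}$;
- the counter rows are the forms $c_i^+$;
- for a bit updated by $\Theta(\Lambda)$, the two rows are $3\Lambda(\xi)-\xi^{(1)}$ and $3\Lambda(\xi)-2\xi^{(1)}$.

The matrix $B$ does not depend on $n$. Let $\Phi_k(\xi)$ be the vector $[B\xi]_+$ with its second coordinate replaced by $\bar y_{k+1}$. Set $\bar\xi_0=(1,0,\dots,0)$ and $\bar\xi_{k+1}=\Phi_k(\bar\xi_k)$.

**Lemma 2.1.** *There exist $\delta,K>0$, independent of $n$, with the following property. Let $\xi_{k_0},\dots,\xi_{k_1}$ have first coordinate $1$. Suppose that $\xi_{k_0}=\bar\xi_{k_0}$ and*

$$\|\xi_{k+1}-\Phi_k(\xi_k)\|\le\delta2^{-k}\qquad(k_0\le k<k_1).$$

*Then $\|\xi_k\|\le K(k+1)$ and $|\pi(\xi_k)-h_k|\le1/8$ for $k_0\le k\le k_1$.*

*Proof.* If a real number $\Lambda$ is within $1/3$ of an integer $m$, then

$$[3\Lambda-1]_+-[3\Lambda-2]_+=\Theta(m).\tag{5}$$

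In particular, $\bar\xi_k$ represents the state of (4) at time $k$ exactly.

We show by induction that the input and the bits read from $\xi_k$ have errors at most $4\delta2^{-k}$. Assume this up to time $k$. The true counters are nonnegative and $[\cdot]_+$ is nonexpansive. Each step $l\le k$ therefore increases the counter errors by at most $K'\delta2^{-l}$, where $K'$ depends only on the machine. These errors remain below $2K'\delta$.

For small $\delta$, every form $\Lambda(\xi_k)$ is thus within $1/3$ of its true integer value. By (5), $\Phi_k(\xi_k)$ carries the exact bits and input. Those of $\xi_{k+1}$ have errors at most $2\delta2^{-k}$, which completes the induction.

Taking $\delta\le1/32$ gives the bound on $\pi$. The true counters are at most $k$ at time $k$, so all the forms above are $O(k+1)$. This gives the bound on $\|\xi_k\|$. ∎

### 2.3 Cubic model and assumptions

Fix rational numbers $\underline\gamma\in(1,2)$ and $\varepsilon\in(0,1)$, and set

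$$\eta=\frac{\underline\gamma-1}{3},\qquad\alpha=\frac{\eta}{1+\eta},\qquad N=2d+3.$$

Write $x=(s,t,X_0,X_1,w)\in\mathbb R^N$, with two *layers* $X_0,X_1\in\mathbb R^d$. Denote the first two coordinates of $X_j$ by $e_j$ and $y_j$, and let $\Sigma=\langle\mathbf 1,X_0+X_1\rangle$. Define

$$\begin{aligned}
q(x)&=\tfrac12\big(t^2+\|X_0\|_2^2+\|X_1\|_2^2\big)+\eta tw-\tfrac{\alpha\eta}{4}w^2+\eta s\Sigma-\tfrac2\varepsilon st,\\
\psi(x)&=\sum_{j=0}^1\Big(e_j\langle X_{1-j},BX_j\rangle+\alpha we_j\big(2\pi(X_j)-e_j\big)-e_j^2\big(t+\langle\mathbf 1,X_j\rangle\big)\Big)\\
&\qquad+t^2(3e_0-t)-(t^2+w^2)\Sigma,\\
p_\sigma(x)&=s+\sigma(y_0+y_1)+q(x)-\psi(x)\qquad(\sigma\ge0).
\end{aligned}$$

Let $D$ be the diagonal matrix with $D_s=6d+4/(\varepsilon^2\eta)$, $D_w=\alpha$, and all other diagonal entries equal to $1$.

The variables $s$ and $t$ erase the initial point. Afterwards, each step overshoots zero on the occupied layer, so that the projection empties it, while $\psi$ writes the next configuration on the other layer. The amplitude is roughly squared at each step. The input stays on until the squared amplitude falls below $\sigma$, and halting releases the unstable variable $w$.

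**Assumption 2.1.** *There are $\bar\sigma>0$ and an open neighborhood $U$ of $0$ on which functions $F_\sigma$ and positive definite diagonal matrices $A_\sigma(x)$ are defined for $\sigma\in[0,\bar\sigma]$, and:*

(i) *$(\sigma,x)\mapsto(F_\sigma(x),A_\sigma(x))$ is of class $C^4$;*

(ii) *the third-order Taylor polynomial of $F_\sigma$ at $0$ is $p_\sigma$;*

(iii) *$A_\sigma(x)\preceq A_\sigma(0)=\underline\gamma D$ for every $x\in U$ with nonnegative coordinates.*

## 3 Convergence analysis

In this section, Assumption 2.1 holds. We study (2) for $F=F_\sigma$, $A=A_\sigma$, $C=[0,r]^N$ and arbitrary $\gamma_k\in[\underline\gamma,2]$. We set $x^*=(0,\dots,0,r)$.

The constants in $O(\cdot)$ do not depend on $r,\sigma,n,k,x$ or the step sizes. All statements hold for $r>0$ below a threshold that depends only on the objects fixed in Section 2, and not on $n$.

### 3.1 One-step properties

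For $x\in C$ and $\gamma\in[\underline\gamma,2]$, put

$$T=x-\gamma A(x)^{-1}\nabla F(x),\qquad x^+=P_C(T),\qquad g=\gamma/\underline\gamma\in[1,2].$$

Let $\mathcal I$ consist of $t$ and the coordinates of the two layers. Set $\ell_t=\eta w-2s/\varepsilon$, $\ell_i=\eta s+\sigma$ for $i\in\{y_0,y_1\}$, and $\ell_i=\eta s$ for the other layer coordinates.

**Lemma 3.1.** *One has $T_s<0$. Moreover, there are $\beta_i\in[g,2g]$ such that*

$$T_i=(1-\beta_i)x_i-\beta_i\ell_i+g\,\partial_i\psi(x)+O(\|x\|^3)\qquad(i\in\mathcal I),\tag{6}$$

$$T_w=w+\beta_w\big(\tfrac\eta2w-(1+\eta)t\big)+g\alpha^{-1}\partial_w\psi(x)+O(\|x\|^3).\tag{7}$$

*In particular, if $s=0$,*

$$T_i\le g\,\partial_i\psi(x)+O(\|x\|^3)\quad(i\in\mathcal I),\qquad T_t\le-\eta w+O(\|x\|^2).\tag{8}$$

*Proof.* Let $\beta_i=\gamma D_i/A_{ii}(x)$, so that $T_i=x_i-\beta_iD_i^{-1}\partial_iF(x)$. Assumption 2.1 gives $g\le\beta_i\le g+O(\|x\|)$ and $\nabla F=\nabla p_\sigma+O(\|x\|^3)$. Since $\partial_sF=1+O(r)$, we have $T_s<0$. Since $\nabla\psi=O(\|x\|^2)$, substitution gives (6) and (7). When $s=0$, the first two terms in (6) are nonpositive and $\ell_t=\eta w$, which gives (8). ∎

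The next lemma describes the *escape region*

$$\Omega=\{x\in C:\ s=t=0,\ w>0,\ \|x\|^2\le rw\}$$

and the critical points of $G$.

**Lemma 3.2.** *For every $\sigma\in[0,\bar\sigma]$, the following hold.*

(i) *If an iterate lies in $\Omega$, then $x_k=x^*$ for all large $k$.*

(ii) *The critical points of $G$ are $0$ and $x^*$. The first is not a local minimizer, and the second is the unique global minimizer.*

(iii) *There is $\kappa>0$, independent of $\sigma$, such that*

$$(\forall x\in C)\quad\operatorname{dist}(0,\partial G(x))\ge\kappa\min\{|G(x)-G(0)|,\ |G(x)-G(x^*)|\}^{1/2}.\tag{9}$$

*Proof.* (i) On $\Omega$, a term $O(\|x\|^2)$ is $O(r)w$. By (7) and (8), $T_t<0$, the layer coordinates of $x^+$ are $O(r)w$, and $T_w\ge(1+\eta/4)w$. Hence

$$\|x^+\|=w^+\ge\min\{r,(1+\eta/4)w\},$$

and $x^+\in\Omega$. After finitely many steps, $w=r$ and both layers are $O(r^2)$. At such a point, $\partial_i\psi=-r^2+O(r^3)$ for each layer coordinate. Then $T_i<0$ by (8), and $x^+=x^*$. The same computation shows that $x^*$ is fixed and that no partial derivative of $F$ vanishes there.

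(ii) The origin is critical because $\nabla F(0)$ has nonnegative coordinates. Let $x\ne0$ be a fixed point. Then $s=0$, and (8) gives $x_i=O(\|x\|^2)<\|x\|$ for $i\in\mathcal I$. Thus $w=\|x\|$, and (8) gives $t=0$. So $x\in\Omega$, and $x=x^*$ by (i).

Finally, $F(0,\dots,0,w)=-\alpha\eta w^2/4+O(w^4)$. The origin is therefore not a local minimizer, and the minimum over $C$ is attained only at $x^*$.

(iii) Let $\Gamma(x)=\operatorname{dist}(0,\partial G(x))$. Then $\Gamma(x)\ge|\partial_iF(x)|$ whenever $0<x_i<r$.

Suppose first that $\|x\|<r$. If $s>0$, then $\Gamma(x)\ge1/2\ge\|x\|$. If $s=0$, then

$$\partial_iF\ge x_i-O(\|x\|^2)\quad(i\in\mathcal I),\qquad-\partial_wF\ge\tfrac{\alpha\eta}2w-\eta t-O(\|x\|^2).$$

It follows that the coordinates in $\mathcal I$, and then $w$, are $O(\Gamma(x)+\|x\|^2)$. In both cases $\|x\|=O(\Gamma(x))$, whence

$$|G(x)-G(0)|\le|\langle\nabla F(x),x\rangle|+O(\|x\|^2)=O(\Gamma(x)^2).$$

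It remains to consider the compact set $\{x\in C:\|x\|=r\}$. A point $x\ne x^*$ near $x^*$ has a coordinate in $(0,r)$. By the last observation in (i), $\Gamma$ is bounded away from zero at such points, uniformly in $\sigma\in[0,\bar\sigma]$. On the rest of this set, $\Gamma$ is positive and lower semicontinuous in $(\sigma,x)$, so it is bounded away from zero as well. Since $F_\sigma$ is uniformly bounded on $C$, (9) follows. ∎

### 3.2 Convergence result

For $n\ge1$, set $\sigma_n=r^{3\cdot2^n}$.

**Lemma 3.3.** *Let $n\ge1$. Suppose that an iterate vanishes outside $X_0$ and that $X_0=\tau\bar\xi_{k_0}$, where either*

(a) *$k_0=0$, $\sigma=\sigma_n$ and $r^2/2\le\tau\le5r^2$, or*

(b) *$k_0=n$, $\sigma=\sigma_1$ and $0<\tau\le(15r^2)^{2^n}/3$.*

*If $n\in\mathcal H$, a later iterate lies in $\Omega$. Otherwise, $w$ remains zero and the iterates converge to $0$.*

*Proof.* Renumber the iterates so that the given one is $x_{k_0}$. We prove the following by induction, as long as $h_l=0$ for all $l<k$:

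- $x_k$ vanishes outside one layer, where it equals $\tau_k\xi_k$ with $\xi_k^{(1)}=1$;
- $\xi_{k_0},\dots,\xi_k$ satisfy the hypotheses of Lemma 2.1;
- $0<\tau_k\le(15r^2)^{2^k}/3$, and in case (a), $\tau_k\ge2(r^2/4)^{2^k}$.

These properties hold at $k_0$. Assume them at $k$. Lemma 2.1 and the inequalities $2^k\ge k+1$ and $(k+1)^4\le16^k$ give

$$\tau_k\|\xi_k\|^4\le K^4(15r^2)^{k+1}16^k=O(r^2)\,2^{-k}.\tag{10}$$

Let $X_j$ be the occupied layer. Differentiating $\psi$ at $x_k$, we find

$$\nabla_{X_{1-j}}\psi=\tau_k^2B\xi_k,\qquad\nabla_{X_j}\psi\le-\tau_k^2\mathbf 1,\qquad\partial_t\psi=-\tau_k^2,\qquad\partial_w\psi=\alpha\tau_k^2\big(2\pi(\xi_k)-1\big).$$

By Lemma 3.1 and (10), the next iterate has $s=t=0$ and $X_j=0$. The other coordinates of $T$ are at most $O(r^2)$, so the upper bounds of $C$ play no role. From (6) and (7),

$$X_{1-j}^+=g\tau_k^2\Big([B\xi_k-\zeta_k]_++O(\tau_k\|\xi_k\|^3)\Big),\tag{11}$$

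$$w^+=g\tau_k^2\Big[2\pi(\xi_k)-1+O(\tau_k\|\xi_k\|^3)\Big]_+.\tag{12}$$

The vector $\zeta_k$ vanishes except for its second coordinate, which lies in $[\sigma/\tau_k^2,\,2\sigma/\tau_k^2]$.

We check that this coordinate produces the correct input. If $k<n$, we are in case (a), and

$$\sigma/\tau_k^2\le\sigma_{k+1}/\tau_k^2\le(4r)^{2^{k+1}}\le4r\,2^{-k}.$$

If $k\ge n$, then $\tau_k^2\le(225r^4)^{2^k}\le\sigma_k\le\sigma$. Since the second coordinate of $B\xi_k$ is $1$, in both situations

$$[B\xi_k-\zeta_k]_+=\Phi_k(\xi_k)+O(r)\,2^{-k}.$$

The first coordinate of (11) is

$$\tau_{k+1}=g\tau_k^2\big(1+O(\tau_k\|\xi_k\|^3)\big)\in[\tau_k^2/2,\ 3\tau_k^2],$$

which propagates the bounds on the amplitude. Dividing (11) by $\tau_{k+1}$ and using (10), we obtain

$$\|\xi_{k+1}-\Phi_k(\xi_k)\|=O(r)\,2^{-k}\le\delta2^{-k}.$$

If $h_k=0$, Lemma 2.1 gives $2\pi(\xi_k)-1\le-3/4$. Then $w^+=0$ by (12), and the induction continues. When $n\notin\mathcal H$, it continues forever, and $\|x_k\|=\tau_k\|\xi_k\|\to0$.

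When $n\in\mathcal H$, consider the first $k$ with $h_k=1$. Then (12) gives $w^+\ge\tau_k^2/2$, while $\|x_{k+1}\|=O(\tau_k^2\|\xi_k\|)$. Consequently,

$$\|x_{k+1}\|^2=O(\tau_k^2\|\xi_k\|^2)\,w^+=O(r^2)\,w^+\le rw^+,$$

so $x_{k+1}\in\Omega$. ∎

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and that $r$ is small enough. Let $n\ge1$ and $\sigma=\sigma_n$. Let $x_0\in[0,r]^N$ have first coordinate at least $\varepsilon r$, and let $\gamma_k\in[\underline\gamma,2]$ for every $k$.*

(i) *If $n\in\mathcal H$, then $x_k=x^*$ for all large $k$.*

(ii) *If $n\notin\mathcal H$, then $x_k\to0$, and the last coordinate of $x_k$ is zero for all $k\ge2$.*

*Proof.* At $x_0$ we have $s\ge\varepsilon r$, hence $\ell_t\le-5r/3$. By (6),

$$T_t\ge(1-\beta_t)r+\tfrac53\beta_tr-O(r^2)>r,$$

and $T_i\le-\eta\varepsilon r+O(r^2)<0$ on both layers. Thus $x_1=(0,r,0,0,w)$ for some $w\in[0,r]$.

At $x_1$, (7) gives $T_w\le-\eta r/2+O(r^2)<0$. Moreover, $\partial_t\psi=-3r^2$ and $\partial_{e_0}\psi=2r^2-w^2$, while $\partial_i\psi=-r^2-w^2$ for all other layer coordinates. By (6) and (8), the only nonzero coordinate of $x_2$ is

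$$e_0=g(2r^2-w^2)+O(r^3)\in[r^2/2,\,5r^2].$$

Lemma 3.3(a) and Lemma 3.2(i) conclude the proof. ∎

## 4 Application to image reconstruction

### 4.1 Optimization problem

Fix rational numbers $a,b>0$. In the model of [1, Section 4], an image $x$ is observed through a nonnegative matrix $H$ with rows $H_1,\dots,H_M$. The $m$-th measurement is Gaussian, with mean $u=\langle H_m,x\rangle$ and variance $au+b$. Up to a constant, the negative log-likelihood of the data $z\in\mathbb R^M$ is

$$F_{H,z}(x)=\sum_{m=1}^M\rho\big(\langle H_m,x\rangle;z^{(m)}\big),\qquad\rho(u;\zeta)=\frac{(u-\zeta)^2}{2(au+b)}+\frac12\log(au+b).\tag{13}$$

(Formulas (26)–(27) in the preprint of [1] carry a further factor $1/2$. We read it as a misprint, since $F$ is defined there as the negative log-likelihood. Keeping it would halve the effective step size.)

The Majorize-Minimize metric of [1, Lemma 4.1], without the optional multiple of the identity, is

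$$A_{H,z}(x)=\operatorname{Diag}\Big(\sum_{m=1}^M\omega\big(\langle H_m,x\rangle;z^{(m)}\big)\,\|H_m\|_1H_m\Big),\qquad\omega(u;\zeta)=\frac{(a\zeta+b)^2}{b(au+b)^2}.\tag{14}$$

This closed form follows from [1, (33)], because the first term of $\rho$ is an affine function plus $(a\zeta+b)^2/(2a^2(au+b))$. It is shown in [1, Section 4.2] that (14) satisfies the majorization condition (3).

We take $C=[0,1]^N$ and set the weights of the frame penalty of [1] to zero. When $H$, $z$, $x_0$ and the step sizes are rational, so are all the iterates.

### 4.2 Construction of the observations

The same observations determine both the objective and the metric. We must therefore prescribe the two simultaneously.

**Lemma 4.1.** *There exist a nonnegative rational matrix $H$, an integer $P\ge1$, a number $\bar\sigma>0$ and a bounded family $(z(\sigma))_{\sigma\in[0,\bar\sigma]}$ such that*

$$F_\sigma=\big(F_{H,z(\sigma)}-F_{H,z(\sigma)}(0)\big)/P,\qquad A_\sigma=A_{H,z(\sigma)}/P$$

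*satisfy Assumption 2.1. For rational $\sigma$, the vector $z(\sigma)$ is rational and computable from $\sigma$.*

*Proof.* Define the *jet* of a set of observations as the quadruple formed by the linear, quadratic and cubic Taylor terms of (13) at $0$, and the diagonal of (14) at $0$. Jets add when sets of observations are concatenated.

Consider one row $(b/a)h$, where $h\in\mathbb Q^N$ is nonnegative, with datum $\zeta\in\mathbb Q$. Put $u=\langle h,x\rangle$ and $\chi=(a\zeta+b)^2/(2a^2b)$. Up to a constant, this observation contributes

$$\frac{b}{2a^2}u+\frac12\log(1+u)+\frac{\chi}{1+u}$$

to (13). Its jet is the rational vector $\frac12J_1(h)+\chi J_2(h)$, where

$$J_1(h)=\big((1+b/a^2)u,\ -u^2/2,\ u^3/3,\ 0\big),\qquad J_2(h)=\big(-u,\ u^2,\ -u^3,\ 2\|h\|_1h\big).$$

Let $\mathcal K$ be the convex cone generated by these jets. We claim that

$$J^*=(s,\ q,\ -\psi,\ \underline\gamma D\mathbf 1)\in\operatorname{int}\mathcal K.\tag{15}$$

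Taking $\zeta=-b/a$ and letting $\zeta\to\infty$ shows that $J_1(h)$ and $J_2(h)$ lie in $\overline{\mathcal K}$. Replace $h$ by $\lambda h$. Dividing by $\lambda$ as $\lambda\to0$, and by $\lambda^3$ as $\lambda\to\infty$, gives

$$(\pm u,0,0,0)\in\overline{\mathcal K},\qquad(0,0,\pm u^3,0)\in\overline{\mathcal K}.$$

The forms $u$ span all linear forms, and by polarization their cubes span all cubic forms. Membership in $\overline{\mathcal K}$ therefore depends only on the second and fourth components.

Say that a quadratic form $q'$ *has cost* $v\in\mathbb R^N$ if $(0,q',0,v)\in\overline{\mathcal K}$. Costs add under nonnegative combinations. The form $u^2/2$ has cost $\|h\|_1h$, and $-u^2/2$ has cost $0$. Applying both facts to $u=x_i$ shows that any coordinate of a cost may be increased. Every quadratic form is a linear combination of the squares $x_i^2$ and $(x_i+x_j)^2$, so small forms have small costs. Since $\operatorname{int}\overline{\mathcal K}=\operatorname{int}\mathcal K$, it suffices to find a cost of $q$ that is strictly below $\underline\gamma D\mathbf 1$ in every coordinate.

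With $i$ ranging over the $2d$ layer coordinates,

$$\begin{aligned}
2q={}&(t+\eta w)^2+\eta t^2+\frac{4s^2}{\varepsilon^2\eta}+\sum_i\Big(\eta(s+x_i)^2+(1-\eta)x_i^2\Big)\\
&-\eta\Big(t+\frac{2s}{\varepsilon\eta}\Big)^2-2d\eta s^2-\Big(\eta^2+\frac{\alpha\eta}2\Big)w^2.
\end{aligned}\tag{16}$$

Recall that $\underline\gamma=1+3\eta$. The resulting cost is as follows.

| Coordinate | Cost given by (16) | Entry of $\underline\gamma D$ |
|---|---|---|
| $s$ | $4d\eta+4/(\varepsilon^2\eta)$ | $\underline\gamma\,(6d+4/(\varepsilon^2\eta))$ |
| $t$ | $1+2\eta$ | $1+3\eta$ |
| layer coordinates | $1+\eta$ | $1+3\eta$ |
| $w$ | $\eta(1+\eta)$ | $\eta(1+3\eta)/(1+\eta)$ |

Since $0<\eta<1/3$, each cost is strictly smaller than the corresponding entry. This proves (15).

We now introduce $\sigma$. Let $(m_1,m_2,m_3)=(-3,\frac32,-\frac13)$, and let $h^j$ be the basis vector of the coordinate $y_j$. Then

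$$\sum_{l=1}^3m_lJ_2(lh^j)=(y_j,0,0,0).$$

For each $j\in\{0,1\}$ and $l\in\{1,2,3\}$, take a group of four rows equal to $(b/a)lh^j$. Let $J_0$ be the jet of these 24 rows when the values of $\chi$ sum to $1$ in each group.

By (15), $P_0J^*-J_0\in\mathcal K$ for a large integer $P_0$. By Carathéodory's theorem, this rational vector is a nonnegative combination of linearly independent generators, so the coefficients are rational. Clearing denominators and repeating rows, we obtain a fixed set of observations with jet $P_1(P_0J^*-J_0)$, for some integer $P_1\ge1$.

Let $\bar\sigma=1/(6P_0)$. For $\sigma\in[0,\bar\sigma]$, choose the data of group $(j,l)$ so that its four values of $\chi$ sum to $1+P_0\sigma m_l>0$. These data are bounded. For rational $\sigma$, Lagrange's four-square theorem gives a rational choice, which can be found by enumeration.

Append $P_1$ copies of these 24 observations to the fixed set. With $P=P_0P_1$, the total jet is

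$$P\,\big(s+\sigma(y_0+y_1),\ q,\ -\psi,\ \underline\gamma D\mathbf 1\big).$$

This gives Assumption 2.1(ii) and the value of $A_\sigma(0)$. Both $F_\sigma$ and $A_\sigma$ are affine in $\sigma$ and analytic in $x$ near $0$, which gives (i). The inequality in (iii) holds because $H$ is nonnegative and $\omega$ is nonincreasing in $u\ge0$. ∎

### 4.3 Undecidability result

**Theorem 4.1.** *Let $a,b>0$, $\underline\gamma\in(1,2)$ and $\varepsilon\in(0,1)$ be rational. There exist a nonnegative matrix $H\in\mathbb Q^{M\times N}$ and a bounded computable sequence $(z_n)_{n\ge1}$ in $\mathbb Q^M$ such that the functions $G_n=F_{H,z_n}+\iota_{[0,1]^N}$ have the following properties.*

(i) *$G_n$ has exactly two critical points: the global minimizer $x^*=(0,\dots,0,1)$, and the origin, which is not a local minimizer.*

(ii) *On $[0,1]^N$, the gradient of $F_{H,z_n}$ is $L$-Lipschitzian, $\underline\nu I\preceq A_{H,z_n}\preceq\overline\nu I$, and (9) holds. The positive constants $L,\underline\nu,\overline\nu,\kappa$ do not depend on $n$. In particular, $G_n$ satisfies the KL inequality with exponent $1/2$.*

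(iii) *Let $x_0\in[0,1]^N$ have first coordinate at least $\varepsilon$, and let $\gamma_k\in[\underline\gamma,2]$ for every $k$. Algorithm (2) with the metric (14) converges to $x^*$ if $n\in\mathcal H$, and to $0$ otherwise.*

*Proof.* Take the matrix $H'$ and the data $z(\sigma)$ of Lemma 4.1, and fix a rational $r$ small enough for Section 3. Set $H=rH'$ and $z_n=z(r^{3\cdot2^n})$. Then

$$F_{H,z}(x)=F_{H',z}(rx),\qquad A_{H,z}(x)=r^2A_{H',z}(rx).$$

Dividing both $F$ and $A$ by $P$ does not change (2). Hence $(rx_k)_k$ is the sequence studied in Section 3. Assertions (i) and (iii), and inequality (9), follow from Lemma 3.2 and Theorem 3.1. The other bounds in (ii) follow from continuity on $[0,\bar\sigma]\times[0,r]^N$. ∎

The theorem covers $a=1/2$, $b=1$ and $\gamma_k\equiv1.9$, which are used in the deblurring experiment of [1]. A uniformly random initial image satisfies the condition in (iii) with probability $1-\varepsilon$.

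**Corollary 4.1.** *In Theorem 4.1(iii), fix a rational $x_0$ and a constant rational step size in $[\underline\gamma,2)$.*

(i) *No algorithm, given $z_n$, always terminates and returns a rational point at distance less than $1/2$ from the limit of the iterates.*

(ii) *For every computable function $\mathcal N:\mathbb N\to\mathbb N$, there are infinitely many $n$ for which $x_k\to x^*$ and yet $\|x_k-x^*\|=1$ for all $2\le k\le\mathcal N(n)$.*

*Proof.* (i) The last coordinate of the returned point would exceed $1/2$ exactly when $n\in\mathcal H$.

(ii) Suppose that there are only finitely many such $n$. For every other $n\in\mathcal H$, the last coordinate of $x_k$ is then positive for some $k\in[2,\mathcal N(n)]$. By Theorem 3.1(ii), this never happens when $n\notin\mathcal H$. Since the iterates can be computed exactly, $\mathcal H$ would be decidable. ∎

The next statement shows how far the local result [1, Corollary 3.3] extends for a single problem.

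**Corollary 4.2.** *Let $G=G_1$ and $\upsilon^*=G(0)-\min G$, and fix a constant step size in $[\underline\gamma,2)$. If $G(x_0)<\min G+\upsilon^*$, the iterates converge to the global minimizer. For every $\upsilon>\upsilon^*$, no algorithm decides, given a rational $x_0$ with $G(x_0)\le\min G+\upsilon$, whether they do so.*

*Proof.* In the first case, the result recalled in Section 2.1 gives convergence to a critical point with value below $G(0)$. This point must be $x^*$.

For the second assertion, fix a rational $r'\in(0,1)$ such that $G\le\min G+\upsilon$ on $[0,r']^N$. Given $n$, compute $\bar\xi_n$ and a rational $\tau$ as in Lemma 3.3(b), with $\tau\|\bar\xi_n\|\le rr'$. Let $x_0$ vanish outside $X_0=\tau\bar\xi_n/r$. By Lemmas 3.3 and 3.2(i), the iterates converge to $x^*$ if and only if $n\in\mathcal H$. ∎

**Remark 4.1.**

(i) In [1], the logarithm is replaced by a semi-algebraic approximation. Lemma 4.1 uses only its first three derivatives at $b$. Theorem 4.1 therefore holds for any concave $C^4$ approximation that agrees with the logarithm to third order at $b$.

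(ii) Assumption 2.1 also holds for $F_\sigma=p_\sigma$ and $A_\sigma\equiv\underline\gamma D$. By (16) and the inequality $\langle h,x\rangle^2\le\|h\|_1\sum_ih_ix_i^2$ for $h\ge0$, we have $\nabla^2q\prec\underline\gamma D$, so (3) holds for small $r$. The limit is thus already uncomputable for cubic polynomials on a fixed box with a constant majorant metric. Unlike in [12], no external oscillator is used.

(iii) The results concern the behavior of the algorithm, since the minimizer of each $G_n$ is known. They rely on exact data and on the failure of strict complementarity at the origin. We make no claim for generic data, for blur or Radon matrices, or for under-relaxed iterations. Whether the limit is computable for (13)–(14) when all step sizes are at most $1$ is left open.
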